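# Private Learnability of *k*-Partite Ranking in the Realizable Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which *k*-partite ranking problems can be learned under approximate differential privacy, with a sample size independent of the number of instances to be ranked. We work in the realizable case: ratings are given by an unknown member of a known class, *k* is fixed, and the learner may output any ranking. We define two combinatorial parameters of the class, the *swap dimension* and the *tree dimension*, and show that private ranking is possible if and only if both are finite. The same condition characterizes globally stable ranking. The swap dimension alone characterizes online ranking, so the gap between online and private ranking consists of one configuration and its complement. For ratings induced by a class of real-valued ranking functions, three ratings can be strictly harder than two, but all $k\ge3$ are equivalent. The results concern sample size only; our algorithms are not efficient.

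## 1 Introduction

A town library wants to post a list of its books, best first. It holds ratings of one to five stars, each contributed by a member, and it has promised that the list will disclose next to nothing about what any one member read or thought. Can it keep the promise, using a number of ratings that does not grow with its collection?

To formalize the question, take an instance space $\mathcal X$, ratings $\mathcal Y=\{1,\dots,k\}$, and a class $\mathcal G$ of rating functions $g:\mathcal X\to\mathcal Y$. The learner sees random instances rated by an unknown $g\in\mathcal G$. It must output a function $f$ that tends to give higher scores to instances with higher ratings. This is the realizable form of the *k*-partite ranking problem of Rajaram and Agarwal [17]. We interpret the promise as differential privacy [9].

One approach is to learn the ratings privately and then sort. For a fixed number of labels, private classification is possible exactly when the Littlestone dimension is finite, that is, when online classification is possible [5, 7, 13]. But this asks too much. The nondecreasing rating functions on $\mathbb N$ have infinite Littlestone dimension, and yet the natural order ranks all of them perfectly without any data.

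Another approach is to view $g$ as a classifier of pairs, undefined on pairs of equal rating. This gives a *partial* concept class [4]. For such classes, finite Littlestone dimension is necessary for private learning [10], but was recently shown not to be sufficient [18]. So neither approach tells us when the library can succeed.

In this paper we answer the question for every class $\mathcal G$ and every fixed $k$. There are exactly two obstructions. The first is that $\mathcal G$ cannot be ranked online. The second is that, for some $l$, the sets of instances rated above $l$, or their complements, contain copies of the family of subtrees of arbitrarily deep binary trees. The main work is to show that nothing else can go wrong. An accurate rating function may be impossible to learn privately, so the algorithm must make independent samples agree on an entire ranking while they disagree about the ratings.

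Generalization in bipartite ranking has been studied through rank-shatter coefficients [1], algorithmic stability [2] and the rank dimension [3], and the first of these approaches was extended to $k$ ratings in [17]. These works do not consider privacy. Our lower bound uses the Ramsey and binary search argument of Alon, Livni, Malliaris and Moran [5]. Our upper bound passes through global stability, following Bun, Livni and Moran [7], and the device of discarding subclasses of smaller dimension is close to the irreducibility of Ghazi, Golowich, Kumar and Manurangsi [11]. The new ingredient is a way to glue the approximate orders seen by different samples into one exact order.

We define private ranking in Section 2 and state our results in Section 3. Sections 4 and 5 prove necessity and sufficiency.

## 2 Private *k*-Partite Ranking

As in [17], let $\lambda(f,x,x')=\mathbf I_{\{f(x)<f(x')\}}+\frac12\mathbf I_{\{f(x)=f(x')\}}$.

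**Definition 1 (Ranking error).** *For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and independent $(x,y),(x',y')\sim\mathcal D$, define*
$$L(f)=\mathbf E\big\{\mathbf I_{\{y>y'\}}\,\lambda(f,x,x')\big\}.$$
*Call $\mathcal D$* realizable *if some $g\in\mathcal G$ satisfies $y=g(x)$ almost surely.*

Let $\boldsymbol\rho$ be the true class probabilities and $\gamma(\boldsymbol\rho)=\sum_{l<m}\rho_l\rho_m$. The expected error $R_\alpha$ of [17] satisfies
$$L(f)\le\gamma(\boldsymbol\rho)R_\alpha(f;\boldsymbol\rho)\le(k-1)^\alpha L(f),$$
so the choice of $\alpha$ will not matter.

**Definition 2 (Differential privacy [9]).** *Two random variables are $(\varepsilon,\delta)$-*indistinguishable *if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-*private *if its outputs on any two samples differing in one example are $(\varepsilon,\delta)$-indistinguishable.*

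An algorithm is given a finite set $X\subseteq\mathcal X$ to be ranked, and $M$ independent examples from a realizable distribution on $X\times\mathcal Y$.

**Definition 3 (Private and stable rankability).** *The class $\mathcal G$ is* privately rankable *if for every $\beta>0$ there is $M_0$ such that, for all $M\ge M_0$ and all finite $X$, some $(1,M^{-3})$-private algorithm has expected error at most $\beta$ on every realizable distribution.*

*It is* stably rankable *if for every $\beta>0$ there are $M$ and $\eta>0$ such that, for all finite $X$, some randomized algorithm has the following property: for every realizable distribution there is a single $f$, with $L(f)\le\beta$, that it outputs with probability at least $\eta$.*

The second notion is the global stability of [7].

## 3 A Characterization of Private Ranking

For $V\subseteq\mathcal G$, write $V[x>x']=\{g\in V:g(x)>g(x')\}$.

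**Definition 4 (Swap dimension).** *Set $\mathrm{sd}(\emptyset)=-1$ and $\mathrm{sd}(V)\ge0$ for nonempty $V$. Set $\mathrm{sd}(V)\ge j+1$ if, for some $x,x'$, both $V[x>x']$ and $V[x'>x]$ have swap dimension at least $j$.*

This is the Littlestone dimension of the partial class on pairs. Thus $\mathrm{sd}(V)\ge n$ is witnessed by a binary tree of depth $n$ with a pair at each internal node and a function at each leaf. Each function rates the pairs along its branch in the directions that the branch dictates.

The *cuts* of $g$ are the sets $g^l=\{x:g(x)>l\}$, for $1\le l<k$. Let $\mathcal H_l=\{g^l:g\in\mathcal G\}$. Viewing sets as two-valued functions, we have $\mathrm{sd}(\mathcal H_l)\le\mathrm{sd}(\mathcal G)$. For binary strings, $v\preceq u$ means that $v$ is a prefix of $u$; we also say that $u$ is *below* $v$.

**Definition 5 (Tree dimension).** *The* tree dimension *$\mathrm{td}(\mathcal H)$ of a family of sets is the supremum of those $t$ for which there are instances $x_u$ ($u\in\{0,1\}^t$) and sets $h_v\in\mathcal H$ ($|v|<t$) satisfying either*
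$$x_u\in h_v\iff v\preceq u\quad\text{for all }u,v,\qquad\text{or}\qquad x_u\notin h_v\iff v\preceq u\quad\text{for all }u,v.$$
*Define $\mathrm{td}(\mathcal G)=\max_l\mathrm{td}(\mathcal H_l)$.*

**Theorem 1.** *For every $k\ge2$ and every nonempty $\mathcal G\subseteq\mathcal Y^{\mathcal X}$, the following are equivalent:*

1. *$\mathcal G$ is privately rankable.*
2. *$\mathcal G$ is stably rankable.*
3. *Both $\mathrm{sd}(\mathcal G)$ and $\mathrm{td}(\mathcal G)$ are finite.*

We prove sufficiency in a more detailed form. A *ladder* of length $n$ consists of instances $z,x_1,\dots,x_n$ and functions $g_0,\dots,g_n\in\mathcal G$, with $g_j(x_i)<g_j(z)$ for $i\le j$ and $g_j(x_i)>g_j(z)$ for $i>j$. By binary search, a ladder of length $2^s-1$ gives $\mathrm{sd}(\mathcal G)\ge s$. Condition 3 therefore implies the hypothesis of the next theorem.

**Theorem 2.** *Suppose that $\mathrm{sd}(\mathcal H_l)\le d$ and $\mathrm{td}(\mathcal H_l)\le t$ for all $l$, and that $\mathcal G$ has no ladder longer than $p$. Then $\mathcal G$ is stably rankable. Moreover, for all $\beta>0$, $0<\varepsilon\le1$, $0<\delta\le\frac12$ and finite $X$, some $(\varepsilon,\delta)$-private algorithm attains expected error at most $\beta$ on every realizable distribution, using*
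$$C(k,d,t,p,\beta)\,\frac{\ln(1/\delta)}{\varepsilon}$$
*examples.*

The swap dimension has a meaning of its own. In *online ranking*, the learner repeatedly proposes a linear order of $X$, and makes a mistake whenever it is shown a pair with $g(x)>g(x')$ that it has ordered wrongly. (See [6] for such a game with totally ordered targets.)

**Theorem 3.** *If $\mathrm{sd}(\mathcal G)\le d$, some online learner makes fewer than $2^{d+1}$ mistakes on every finite $X$. If $\mathrm{sd}(\mathcal G)\ge d$, an adversary can force $d$ mistakes on some finite $X$. Hence $\mathcal G$ is privately rankable if and only if it has a finite online mistake bound and finite tree dimension.*

*Proof.* The adversary follows a tree witnessing the swap dimension.

For the learner, let $\mathrm{sd}(V)=j\ge0$. Write $x\to x'$ if $\mathrm{sd}(V[x>x'])=j$; this relation is asymmetric. Write $x\succ x'$ if every $z$ satisfies $x\to z$ or $z\to x'$. Taking $z=x$ shows that this implies $x\to x'$.

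The relation $\succ$ is acyclic. Indeed, let $x_1\succ x_2\succ\cdots$. If $x_i\not\to x_2$, then $x_2\to x_{i+1}$, so $x_{i+1}\not\to x_2$. Starting from $i=2$, we see that the sequence never returns to $x_1$.

The learner keeps a collection of nonempty classes whose union contains the target. It picks one, $V$, and proposes an order extending $\succ$. After a mistake on $(x,x')$, there is $z$ such that $V[x>z]$ and $V[z>x']$ both have dimension below $j$. These cover $V[x>x']$, so the learner replaces $V$ by them. At most $2^{d+1}-1$ replacements can occur. ∎

The tree condition cannot be dropped. Let $\mathcal X$ be the set of binary strings, and let $g_v$ give rating 2 to the extensions of $v$ and rating 1 to the rest. The functions giving rating 2 to a fixed string form a chain, so the swap dimension is 1. The tree dimension is infinite.

Finally, let $\mathcal F$ be a class of real-valued ranking functions. Let $\mathcal G_k(\mathcal F)$ consist of those $g:\mathcal X\to\{1,\dots,k\}$ for which some $f\in\mathcal F$ has $f(x)>f(x')$ whenever $g(x)>g(x')$. A finitely supported distribution is realizable for this class exactly when some $f\in\mathcal F$ has error zero.

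**Theorem 4.** *For every $\mathcal F$ and $k\ge3$, the class $\mathcal G_k(\mathcal F)$ is privately rankable if and only if $\mathcal G_3(\mathcal F)$ is. There is an $\mathcal F$ for which $\mathcal G_2(\mathcal F)$ is privately rankable and $\mathcal G_3(\mathcal F)$ is not.*

*Proof.* We have $\mathcal G_3\subseteq\mathcal G_k$, and the two classes have the same cuts. A ladder in $\mathcal G_k$ gives one in $\mathcal G_3$ on replacing $g_j$ by $2+\mathrm{sign}(g_j-g_j(z))$. The first claim now follows from Theorems 1 and 2.

For the second, take $\mathcal X=\mathbb N\cup\{z\}$, $f_j(i)=\mathbf I_{\{i>j\}}$ and $f_j(z)=\frac12$. The cuts form a union of two chains, so $\mathrm{sd}(\mathcal G_2)\le1$ and $\mathrm{td}(\mathcal G_2)\le2$. But $\mathcal G_3$ has arbitrarily long ladders. ∎

## 4 Necessity

Both halves of the proof use the following case of the Ramsey theorem for trees [10, 16]. The *meet* of two leaves is their longest common prefix.

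**(R)** *For all $n,c$ there is $T$ with the following property. If the pairs and triples of leaves of $\{0,1\}^T$ are colored with $c$ colors, then some $2^n$ leaves form, with their meets, a complete binary tree of depth $n$ in which all pairs have one color, and the color of a triple depends only on whether its two closest leaves are the left two or the right two.*

The next lemma is a two-variable form of the argument in [5].

**Lemma 1.** *Fix $\kappa>0$. For all sufficiently large $M$ and every $m$, there is $n$ such that the following holds. Suppose each $M$-subset $I\subseteq[n]$ has a random function $\chi_I:[n]^2\to[0,1]$, and that $\chi_I,\chi_{I'}$ are $(1,M^{-3})$-indistinguishable whenever the increasing enumerations of $I,I'$ differ in one position. Then there is $J\subseteq[n]$ of size $m$ such that the numbers $\mathbf E\chi_I(i,i')$, for $I\subseteq J$ and $i<i'$ in $J\setminus I$, lie within $\kappa$ of one another.*

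*Proof.* Put $\kappa'=\kappa/(10M)$. Ramsey's theorem gives an arbitrarily large $J$ on which $\mathbf E\chi_I(i,i')$ is within $\kappa'$ of a number $p_{a,b}$. Here $a\le b$ count the elements of $I$ below $i$ and below $i'$. Any two types $(a,b)$ are joined by at most $2M$ steps, each moving one argument across one element of $I$. It suffices to show that no step changes $p_{a,b}$ by more than $4\kappa'$.

Suppose one does. Put $s=\lceil\kappa'^{-3}\rceil$. Let that element of $I$ range over $2^s$ positions in $J$, interleaved with positions for the moving argument, and fix everything else outside this range. By Hoeffding's inequality, $R=\lceil\ln(4s)/(2\kappa'^2)\rceil$ independent copies of $\chi_I$ allow a binary search to find the element with probability at least $3/4$.

By composition, the $R$-tuples for any two positions are $(R,RM^{-3})$-indistinguishable. As $R=O_\kappa(M^2\ln M)$, we have $RM^{-3}\le1/4$ for large $M$. For one fixed position, the search therefore returns each of $2^s$ answers with probability at least $e^{-R}/2$. This is impossible for large $M$. ∎

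*Proof that 1 implies 3 in Theorem 1.* Suppose that one of the dimensions is infinite. We show that for large $M$ there is a finite $X$ on which every $(1,M^{-3})$-private algorithm has expected error at least $1/400$ on some realizable distribution.

In each case we draw a uniform $b\in\{0,1\}^n$ and construct random examples $\xi_{i,\tau}$, for $i\in[n]$ and $\tau\in\{1,2\}$. A sample with distinct indices is specified by its index set $I$ and a *template*, which records the order of the indices and the values of $\tau$. For each template we define $\chi_I$ from the algorithm's output $f$. Privacy gives the hypothesis of Lemma 1.

Apply the lemma, with $\kappa=1/20$, to each of the finitely many templates in turn. This gives a set $J$ of even size, so large that repeated indices, and indices among the last $M+1$ of $J$, are drawn with negligible probability.

*Infinite swap dimension.* Take a deep witnessing tree, with a function $g_u$ at each leaf $u$. Color two leaves by the ratings that their functions give to the pair at their meet. By (R), we may assume that the depth is $n$ and that the ratings of the pair at a node depend only on the direction taken there.

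Let $x_{i,1},x_{i,2}$ be the lower and higher rated instances, under $g_b$, at the node $b_1\cdots b_{i-1}$. Let $\xi_{i,\tau}$ be $x_{i,\tau}$ with its rating; it depends only on $b_1,\dots,b_i$. Let $\mathcal D$ draw $i\in J$ and $\tau$ uniformly.

Set $\chi_I(i,i')=\lambda(f,x_{i,2},x_{i,1})$. For $i>\max I$ its mean is $1/2$, because flipping $b_i$ exchanges the two instances and leaves the sample unchanged. Hence the fraction $\nu$ of $i\in J$ with $f(x_{i,2})\le f(x_{i,1})$ has mean at least $0.4$.

At least half of these indices share a value of $b_i$, and so share their ratings. For any two of them, $f(x_{i,2})\le f(x_{i',1})$ or $f(x_{i',2})\le f(x_{i,1})$. Thus $L(f)\ge\nu^2/64$, and $\mathbf EL(f)\ge1/400$.

*Infinite tree dimension.* Take instances $x_u$ and functions $g_v$ whose $l$th cuts form a deep tree as in Definition 5. By (R), we may assume that $g_v(x_u)$ is constant in each of three cases: $u$ below the left child of $v$, $u$ to the left of $v$, and $u$ to the right of $v$. Call the values $r_{\rm in},r_{\rm left},r_{\rm right}$. The cut separates $r_{\rm in}$ from the other two. Keeping only strings of the form $0s_10s_2\cdots$, we obtain a tree of depth $n$ in which $g_v(x_u)=r_{\rm in}$ for all $u$ below $v$.

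Let $u(i)$ agree with $b$ before position $i$, differ at position $i$, and be independent and uniform afterwards. Let $\xi_{i,2}=(x_{u(i)},r_{\rm in})$. Let $\xi_{i,1}$ give the same instance the rating $r_{\rm left}$ or $r_{\rm right}$, according to the side of $b$ on which $u(i)$ lies. Let $\mathcal D$ draw $i\in J$ uniformly, with $\tau=1$ in the lower half of $J$ and $\tau=2$ in the upper half. It is realized by $g_{b_1\cdots b_j}$, where $j$ is the last index of the lower half.

Set $\chi_I(i,i')=\lambda(f,x_{u(i')},x_{u(i)})$. For $i'>i>\max I$, the two leaves are exchangeable given the sample, so the mean is $1/2$. The mean over pairs from opposite halves of $J$ therefore lies in $[0.4,0.6]$, and $\mathbf EL(f)\ge0.1$. ∎

## 5 Sufficiency

Fix a finite $X$ and restrict all classes to it. In this section $x,y,z$ all denote instances. No constant will depend on $X$.

Sections 5.1–5.4 treat one family $\mathcal H=\mathcal H_l$. We show that certain subclasses are nearly chains, encode them exactly as words, and glue overlapping words into orders. Section 5.5 shows that independent samples find the same orders. Section 5.6 merges the orders for different cuts, and Section 5.7 adds privacy.

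### 5.1 Subclasses That Are Nearly Chains

For $U\subseteq\mathcal H$, let $U[x]$ and $U[\neg x]$ consist of the sets in $U$ that contain and omit $x$. Thus $U[x>y]=U[x][\neg y]$. For $-1\le j\le d$, let $\mathcal W_j$ consist of the classes
$$\mathcal H[x_1>y_1]\cdots[x_{d-j}>y_{d-j}]$$
of swap dimension at most $j$, and fix a defining list for each. If $j\ge0$ and $W\in\mathcal W_j$, then for all $x,y$, one of $W[x>y]$ and $W[y>x]$ lies in $\mathcal W_{j-1}$.

A *fork* of depth $T$ consists of classes $W_u\in\mathcal W_j$ ($u\in\{0,1\}^T$) and sets $h_v\in\mathcal H$ ($|v|<T$) such that $h_v\in W_u$ if and only if $v\preceq u$.

**Lemma 2.** *For some $T=T(d,t)\ge1$, there is no fork of depth $T$.*

*Proof.* Each $W_u$ is defined by $2(d-j)$ conditions, of the form $x\in h$ in odd positions and $x\notin h$ in even positions. Given three leaves, let $v$ be the meet of the closest two and $u$ the third. Color the triple by the positions of the conditions of $W_u$ that $h_v$ violates. By (R), we may pass to a deep fork in which these positions form a fixed set $A$ when $u$ is left of $v$, and a fixed set $B$ when $u$ is right of $v$. Both sets are nonempty.

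If $A$ and $B$ share a position, the instances in that position witness $\mathrm{td}(\mathcal H)>t$. Otherwise take $a\in A\setminus B$, $b\in B\setminus A$ and $s=2^{d+1}-1$.

If $a,b$ have the same parity, choose incomparable internal nodes $v_0,\dots,v_s$ from left to right, with a leaf $u_i=u_i'$ between $v_{i-1}$ and $v_i$. If not, choose a descending sequence $v_0,\dots,v_s$, with leaves $u_i,u_i'$ below $v_{i-1}$ and respectively left and right of $v_i$.

Pair the instance in position $a$ of $W_{u_i}$ with the instance in position $b$ of $W_{u_i'}$. In both cases $h_{v_m}$ contains exactly one of the pair: one instance for all $m<i$, and the other for all $m\ge i$. Binary search gives $\mathrm{sd}(\mathcal H)>d$. ∎

Fix $j\ge0$. Let $N(U)$ be the least number of members of $\mathcal W_{j-1}$ that cover $U$, or $\infty$ if there is no cover. This function is monotone and subadditive. Put
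$$\Delta_z(U)=\min\{N(U[z]),\,N(U[\neg z])\}.$$

To *clean* $W\in\mathcal W_j$ on a set $Z$ of instances, delete, for each pair $x,y\in Z$, one of $W[x>y],W[y>x]$ that lies in $\mathcal W_{j-1}$. The deleted part has $N\le|Z|^2$. The traces on $Z$ of the remaining sets form a chain under inclusion, and any list of conditions on instances of $Z$ defines an interval of this chain.

Put $\phi=(4d+4)^2$ and $K_0=\phi+2$.

**Lemma 3.** *Let $W,W',W''\in\mathcal W_j$.*

*(a) $\Delta_z(W\cap W'')\ge\min\{\Delta_z(W\cap W'),\Delta_z(W'\cap W'')\}-\phi$.*

*(b) If $\Delta_x(W\cap W')$ and $\Delta_y(W\cap W')$ are at least $K_0$, then $N(W[x>y]\setminus W')\le\phi$.*

*(c) If $\Delta_z(W\cap W')\ge K_0$ and $N(W[x>z])\ge K_0$, then $N(W'[x>z])\ge2$. The same holds with $[z>x]$ in place of $[x>z]$.*

*Proof.* We clean on the named instances and those defining the other classes, at cost at most $\phi$.

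For (a), clean $W'$. If the minimum exceeds $\phi$, the intervals defined by $W$ and $W''$ both meet $W'[z]$ and $W'[\neg z]$. They are therefore nested on each side of $z$.

For (b), clean $W$. The interval defined by $W'$ contains a set omitting $x$ and a set containing $y$. What remains of $W[x>y]$ lies between these two sets.

For (c), clean $W$. Both $W[x>z]$ and $(W\cap W')[\neg z]$ become final segments of $W[\neg z]$. The smaller has $N\ge2$ and lies in $W'[x>z]$. The other case is symmetric. ∎

Repeated use of (a) loses $\phi$ at every step. The absence of forks stops this loss from accumulating. Call a sequence in $\mathcal W_j$ a *$z$-path* if consecutive members $W,W'$ satisfy $\Delta_z(W\cap W')\ge K_1$, with $K_1$ chosen as follows.

**Lemma 4.** *For a suitable $K_1=K_1(d,t)\ge K_0$, the ends $W,W'$ of every $z$-path with at least one step satisfy $\Delta_z(W\cap W')\ge K_0$.*

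*Proof.* Let $T'$ be given by (R) for depth $T$ and two colors. Put
$$\Phi=(2^{T'+1}d+1)^2,\qquad \kappa_i=K_0+i(\Phi+5\phi),\qquad K_1=\kappa_{T'+2}.$$
Abbreviate $\langle W,W'\rangle=\Delta_z(W\cap W')$.

Suppose the ends of a path have value below $\kappa_i$, where $i\le T'$. Take the shortest initial subpath whose ends have value below $\kappa_{i+1}$, and the shortest such final subpath. By minimality and Lemma 3(a), each member of either subpath has value at least $\kappa_{i+1}-\phi$ with the corresponding end of the whole path. So two members of the same subpath have value at least $\kappa_{i+1}-2\phi$. Members of different subpaths have value below $\kappa_i+2\phi$, since otherwise two uses of Lemma 3(a) would give the ends value at least $\kappa_i$.

Suppose the lemma fails. Split an offending path once, keep one subpath, and split recursively $T'$ more times. Choose a member $W_u$ of each final subpath. If $u\ne u'$ meet at depth $i-1$, then
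$$\kappa_i-2\phi\le\langle W_u,W_{u'}\rangle<\kappa_i+2\phi.$$
By (R), pass to a tree of depth $T$ in which the minimum defining $\Delta_z$ is always attained on the same side. By symmetry, suppose this side is $[z]$.

Let $v$ be an internal node of this tree, of original depth $i-1$, and let $u_0$ be a leaf below it. Clean $W_{u_0}$ on $z$ and all the defining instances, at cost at most $\Phi$. Since $\kappa_1-2\phi>\Phi$, the classes $(W_{u_0}\cap W_u)[z]$ become initial segments of $W_{u_0}[z]$.

The segments with $u$ below $v$ have $N\ge\kappa_i-2\phi-\Phi=\kappa_{i-1}+3\phi$. The others have $N<\kappa_{i-1}+2\phi$. Some set $h_v$ therefore lies in all the former and none of the latter. This gives a fork of depth $T$. ∎

### 5.2 Words

For $W\in\mathcal W_j$ with $\Delta_z(W)\ge K_1$, the *letter of $W$ at $z$* is the pair consisting of $z$ and the component of $W$ under $z$-paths. For a letter $a$, let $z_a$ be its instance, fix a class $W_a$ having that letter, and put
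$$E_a=\{x:N(W_a[x>z_a])\ge2\}.$$
If $a$ is a letter of $W$, Lemmas 4 and 3(c) give
$$N(W[x>z_a])\ge K_0\Rightarrow x\in E_a,\qquad N(W[z_a>x])\ge K_0\Rightarrow x\notin E_a.\tag{1}$$
Since $W[z_a>z_b]\subseteq W[z_a>x]\cup W[x>z_b]$, letters $a,b$ of $W$ satisfy
$$N(W[z_a>z_b])\ge2K_0\ \Rightarrow\ E_a\subsetneq E_b.\tag{2}$$
The inclusion is strict because $z_a\in E_b\setminus E_a$.

Order all letters by $|E_a|$, breaking ties arbitrarily. The *word of $W$* lists its letters in increasing order. A *factor* is a contiguous subword. Let $\mathcal L$ be the set of nonempty factors of the words of members of $\mathcal W_j$.

By (2), letters $a\le b$ of $W$ satisfy $N(W[z_b>z_a])<2K_0$. Hence, for $U\subseteq W$ and letters $a\le c\le b$ of $W$,
$$\Delta_{z_c}(U)\ge\min\{N(U[\neg z_a]),\,N(U[z_b])\}-2K_0.\tag{3}$$
Put $K_2=K_1+2K_0$.

**Lemma 5.** *Let $W,W'\in\mathcal W_j$, and let $a\le b$ be letters of $W$. Suppose some $U\subseteq W\cap W'$ has $N(U[\neg z_a])\ge K_2$ and $N(U[z_b])\ge K_2$. Then the factor from $a$ to $b$ in the word of $W$ is also a factor of the word of $W'$.*

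*Proof.* By (3), every letter $c$ of this factor has $\Delta_{z_c}(W\cap W')\ge K_1$, so it is a letter of $W'$. In particular $a$ and $b$ are, and the argument applies with $W,W'$ exchanged. ∎

Put $K_3=2^{T+1}(\phi+K_2)$. Write $a\ll b$ if some $W$ has both letters and $N(W[z_a>z_b])\ge K_3$; this implies $a<b$. Call a word *long* if it contains such a pair.

By Lemmas 4 and 3(b), any other $W'$ with both letters contains all of $W[z_a>z_b]$ except a part with $N\le\phi$. If $c\le a$ is also a letter of $W'$, then $N(W'[z_c>z_b])\ge K_3-\phi-2K_0\ge2K_0$. Thus
$$c\le a\ll b\text{ in one word of }\mathcal L\ \Rightarrow\ E_c\subseteq E_b.\tag{4}$$

We measure branching by a variant of the Horton–Strahler number. Set $r^+(w)\ge0$ for $w\in\mathcal L$. Set $r^+(w)\ge i+1$ if there are a long word $e$ and distinct letters $b_0,b_1$ such that $web_0,web_1$ lie in $\mathcal L$ and both have $r^+\ge i$. Define $r^-$ likewise by extensions to the left, and put $\psi=r^++r^-$. By induction on $i$, passing to a factor cannot decrease $r^+$ or $r^-$.

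**Lemma 6.** *Every $w\in\mathcal L$ has $r^+(w)<T$ and $r^-(w)<T$.*

*Proof.* If $r^+(w)\ge T$, there is a tree of words with $w_{vi}=w_ve_vb_{vi}$ for $|v|<T$ and $i\in\{0,1\}$. Here $b_{v0}\ne b_{v1}$, and $e_v$ contains letters $a_v\ll a_v'$. For each leaf $u$, choose $W_u$ whose word has $w_u$ as a factor. Put
$$P_v=\bigcap_{u\succeq v}W_u[z_{a_v}>z_{a_v'}].$$
Then $N(P_v)\ge K_3-2^T\phi\ge2^{T+1}K_2$.

Let $u$ be a leaf below $v$, let $u'$ be a leaf not below $v$, and let $v'$ be their meet. Suppose $N(P_v\cap W_{u'})\ge K_2$. The class $W_u\cap W_{u'}$ contains both $P_{v'}$ and $P_v\cap W_{u'}$. By Lemma 5, the words of $W_u$ and $W_{u'}$ agree from $a'_{v'}$ to $a_v$. But they differ immediately after $e_{v'}$.

So $N(P_v\cap W_{u'})<K_2$ for every such $u'$, and some $h_v\in P_v$ avoids all these classes. This gives a fork of depth $T$. The argument for $r^-$ is the mirror image. ∎

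### 5.3 Gluing Words into Orders

Call $w\in\mathcal L$ *settled* if $w=ew_0e'$, with $e,e'$ long, $w_0$ nonempty, and $\psi(w_0)=\psi(w)$. Link two settled words if they have the same $\psi$ and one is a factor of the other. A connected component is a *strand*. Strands have two properties.

(S1) If $w$ is a factor of $w'$ and $w'$ is a factor of $w''$, with $w,w''$ in a strand, then $w'$ is in that strand. This follows from the monotonicity of $\psi$.

(S2) If $w,wb,wb'$ lie in one strand, then $b=b'$, and likewise on the left. Otherwise the words $w_0e'b$ and $w_0e'b'$ would give $r^+(w_0)\ge r^+(w_0)+1$.

Consequently, if two members of a strand begin with the same member, one is a prefix of the other. The same holds for suffixes.

**Lemma 7.** *The members of a strand are factors of a single increasing word $\Omega$, each of whose letters occurs in some member.*

*Proof.* Consider the members that are minimal under taking factors. Say that $m'$ *follows* $m$ if they are consecutive among the minimal members inside some member. By (S1), the factor that begins with $m$ and ends with $m'$ is a member, and it contains no third minimal member. By the prefix and suffix properties, each $m$ has at most one successor and at most one predecessor.

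Linked members share a minimal member, and first letters increase along successors. So the minimal members form a single sequence. Overlap the factors joining consecutive ones. Then extend to the right by the longest member beginning with the last minimal member, and similarly to the left. Call the result $\Omega$.

Any member agrees with $\Omega$ from its first minimal member to its last. The prefix and suffix properties give agreement on its remaining letters. ∎

The *order of the strand* ranks $x$ by the first letter $a$ of $\Omega$ with $x\in E_a$. Earlier is higher, instances with no such letter come last, and ties are broken by a fixed order of $X$.

**Lemma 8.** *Let $a\ll b$ be letters of a member $w$ of a strand. Suppose that $y\in E_a$, and that $x\notin E_c$ for every letter $c$ of $w$ from $a$ to $b$. Then the order of the strand places $y$ above $x$.*

*Proof.* Otherwise $x\in E_c$ for some letter $c<a$ of $\Omega$. Take the last such $c$. By (4), no member contains all of $c,a,b$. In particular, $w$ starts after $c$.

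Follow links from a member containing $c$ to $w$. At some step we pass from a member $w'$ starting at or before $c$ to a member $w''$ starting after $c$. Then $w''$ is a factor of $w'$. So $w'$ contains $c$, followed by letters $a'\ll b'$ of $w''$.

By (4), $x\in E_{b'}$. The choice of $c$ and the hypothesis force $b'>b$. Hence $w'$ contains $c,a,b$, a contradiction. ∎

### 5.4 Assigning Orders to Subclasses

Put $H=2kT$, $C_0=4H+3$, $K_4=C_0^2+K_3$ and $C_1=2K_4$.

A class $U\subseteq\mathcal H$ *has level $2j+1$* if it is contained in a member of $\mathcal W_j$. It *has level $2j$* if, in addition, $\Delta_z(U)<K_4$ for all $z$, with $N$ defined for this $j$. A class may have several levels, and its subclasses inherit them. At level $a$, call a class *thin* if it is covered by at most $C_1$ classes of levels below $a$.

**Proposition 1.** *Fix a level. To each class $U$ of that level and each $0\le i\le H$, one can assign an integer $\psi_i(U)\in[0,2T]$ and a linear order $\pi_i(U)$ of $X$ with the following property. If $U\subseteq U'$ have that level, $U$ is not thin, and $i<H$, then*
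$$\psi_{i+1}(U)\ge\psi_i(U').$$
*If equality holds, then $\pi_i(U)=\pi_i(U')$, and $U[y>x]$ is thin whenever this order places $x$ above $y$.*

*Proof.* For thin classes the assignment is arbitrary.

*Level $2j$.* Put $\psi_i=0$. Let $\pi_i(U)$ place $\{z:N(U[z])\ge K_4\}$ on top, breaking ties by a fixed order. If $U$ is not thin, then $N(U)>2K_4$. So for each $z$, one side of $U$ has $N\ge K_4$, and the opposite side of $U'$ has $N<K_4$. The two orders therefore agree. If $x$ is above $y$, then $N(U[\neg x])<K_4$ or $N(U[y])<K_4$, so $U[y>x]$ is thin.

*Level $2j+1$.* Suppose $U\subseteq W\in\mathcal W_j$ is not thin. Starting from $U$, repeatedly split a part on an instance $z$ at which that part has $\Delta_z\ge K_4$. Since $U$ is not thin, we can continue until there are $C_0$ parts.

Clean $W$ on the splitting instances. The parts then lie in disjoint intervals of a chain, and each has $N\ge K_3$. The splitting instances that separate consecutive parts give letters
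$$a_1\ll\cdots\ll a_{4H+2}$$
of $W$, each with $\Delta_{z_{a_i}}(U)\ge K_2$.

Let $w(U)$ be the factor of the word of $W$ from the first to the last letter $a$ with $\Delta_{z_a}(U)\ge K_2$. By Lemma 5, it does not depend on the choice of $W\supseteq U$. Hence $w(U)$ is a factor of $w(U')$.

To *trim* a word, delete its shortest long prefix and its shortest long suffix. Trimming preserves the factor relation, and removes at most two of the remaining $a_i$ from each end. Let $w_i(U)$ be $w(U)$ trimmed $i$ times; it is long for $i\le H$. Put $\psi_i(U)=\psi(w_i(U))$. If $w_i(U)$ is settled, let $\pi_i(U)$ be the order of its strand; otherwise choose it arbitrarily.

Each of $w_{i+1}(U),w_i(U),w_i(U')$ is a factor of the next, which gives the inequality. Under equality, $w_i(U)$ and $w_i(U')$ are settled and lie in the same strand.

Suppose finally that $V=U[y>x]$ is not thin. Then $w_i(V)$ is a long factor of $w_i(U)$. By (3), each of its letters $c$ has $\Delta_{z_c}(V)\ge K_0$. Since $V[\neg z_c]\subseteq W[y>z_c]$ and $V[z_c]\subseteq W[z_c>x]$, (1) gives $y\in E_c$ and $x\notin E_c$. By Lemma 8, $y$ is above $x$. ∎

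### 5.5 Finding the Same Orders from Independent Samples

Let $\boldsymbol\pi=(\pi^1,\dots,\pi^{k-1})$ be a tuple of orders. It *respects $g$ on $Z$* if each $\pi^l$ places $Z\cap g^l$ above $Z\setminus g^l$. It *supports* a sample $S$ if, for every set $Z$ of at most $p+4$ instances, some $g\in\mathcal G$ agrees with $S$ and is respected on $Z$ together with the instances of $S$.

Given $n$ and $\mathcal D$, call $\boldsymbol\pi$ *good* if it supports a sample from $\mathcal D^n$ with probability at least $1/2$.

**Proposition 2.** *For every $n$ there is an algorithm that, for every realizable $\mathcal D$, outputs some fixed good tuple with probability at least $\eta_0>0$. Its sample size and $\eta_0$ depend only on $k,d,t,p,n$.*

*Proof.* A *cell* consists of classes $U^l\subseteq\mathcal H_l$, one for each $l$, with a designated level for each. It contains $g$ if $g^l\in U^l$ for all $l$. Its *weight* is the sum of the levels. Put
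$$s_*=(k-1)(2d+1),\quad q=2^H,\quad C_2=k(n+p+4)^2C_1,\quad Q_{s_*}=1,\quad Q_{s-1}=C_2Q_s^q.$$

An *$s_*$-block* is an empty sample. For $s\ge0$, an *$(s-1)$-block* consists of $q$ independent $s$-blocks and $m$ independent *test samples* of size $n$. We choose $m$ below.

An $s$-block is *coverable* if the functions in $\mathcal G$ agreeing with it can be covered by at most $Q_s$ cells of weight at most $s$. In that case fix a cover, depending only on $s$ and the block. An $s_*$-block is coverable, and a realizable $(-1)$-block is not. So every realizable $(-1)$-block contains an $(s-1)$-block $S$, for some $s\ge0$, that is not coverable although its $q$ sub-blocks are.

For such an $S$, we can choose one cell from each of the $q$ covers so that:

(∗) The functions that agree with $S$ and lie in all $q$ cells cannot be covered by $C_2$ cells of weight below $s$.

The chosen cells have the same vector of levels, since otherwise their intersection is a cell of weight below $s$. For nonempty $A\subseteq[q]$, let $U_A^l$ be the intersection of their $l$th classes over $A$. By (∗), no $U_A^l$ is thin.

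Arrange $[q]$ as the leaves of a complete binary tree, identifying each node with its set of leaves. Give a node $A$ of height $i$ the potential $\sum_l\psi_i(U_A^l)$. By Proposition 1, each term for a child is at most the corresponding term for its parent. Potentials are integers in $[0,H)$, so they cannot decrease strictly along a whole branch. Hence some node $A$ has the same potential as both its children $B,B'$.

Let $i$ be the height of the children. Proposition 1 gives
$$\pi_i(U_B^l)=\pi_i(U_A^l)=\pi_i(U_{B'}^l)\qquad\text{for all }l.$$
Call this tuple $\boldsymbol\pi$. On any set of at most $n+p+4$ instances, the functions in the intersection of the cells that $\boldsymbol\pi$ fails to respect are covered by $C_2$ cells of weight below $s$. By (∗), $\boldsymbol\pi$ supports all $m$ test samples of $S$.

For any node $B$ of height $i$, let its *list* consist of all tuples $(\pi_i(U_B^l))_l$ obtained by choosing cells with a common level vector from the covers of its blocks. The list is empty if one of those blocks is not coverable. It has at most $Q=Q_{-1}$ entries. Lists of siblings are independent and identically distributed, and are independent of the test samples of the enclosing block.

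Let $J$ be the number of positions $(S,A)$ within a $(-1)$-block. Neither $J$ nor $Q$ depends on $m$, so we may choose $m$ with $Q2^{-m}\le1/(2J)$.

At some fixed position, with probability at least $1/J$, the two lists share a tuple supporting all the test samples. The probability that the first list contains such a tuple that is not good is at most $Q2^{-m}$. Writing $P(\boldsymbol\pi)$ for the probability that $\boldsymbol\pi$ is in the first list, we obtain
$$\sum_{\boldsymbol\pi\text{ good}}P(\boldsymbol\pi)^2\ge\frac1{2J},\qquad\sum_{\boldsymbol\pi}P(\boldsymbol\pi)\le Q.$$
So some good tuple has $P(\boldsymbol\pi)\ge1/(2JQ)$. The algorithm chooses a uniform position and outputs a uniform entry of its first list, or anything if that list is empty. This gives $\eta_0=1/(2J^2Q^2)$. ∎

### 5.6 Merging the Orders

Fix a tuple $\boldsymbol\pi$. Write $x\le_l y$ if $x=y$ or $\pi^l$ places $x$ below $y$.

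For $l\le k-2$, write $x\lhd_l y$ if there is $y'\le_{l+1}y$ with the following property. For every $Z$ of size at most $p+4$, some $g\in\mathcal G$ has $g(x)\le l$ and $g(y')\ge l+2$, and is respected on $Z\cup\{x,y'\}$. Taking $y\in Z$ shows that $x$ is then below $y$ in both $\pi^l$ and $\pi^{l+1}$.

Let $\mu_l(y)$ be the number of steps in a longest $\lhd_l$-chain ending at $y$. It is determined by $\boldsymbol\pi$ and $\mathcal G$. Put $c=p+2$.

**Lemma 9.** *(a) If $x\le_{l+1}z$, then $\mu_l(x)\le\mu_l(z)$.*

*(b) If a supported sample rates $x$ at most $l$ and $y$ at least $l+2$, then $\mu_l(x)<\mu_l(y)$.*

*(c) If $x\le_l z$, then $\mu_l(x)\le\mu_l(z)+c$.*

*Proof.* Parts (a) and (b) follow from the definitions. If (c) fails, take the last $c$ steps $x_0\lhd_l\cdots\lhd_l x_c=x$ of a longest chain. Then $\mu_l(x_0)>\mu_l(z)$, so $z\le_{l+1}x_0$.

For $0\le j<c$, let $g_j$ witness $x_j\lhd_l x_{j+1}$ with $Z=\{x_0,\dots,x_c,z\}$. It rates $x_i$ at most $l$ for $i\le j$, and at least $l+2$ for $i>j$. Since $x_c\le_l z\le_{l+1}x_0$, it rates $z$ exactly $l+1$. This gives a ladder of length $p+1$. ∎

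For $\boldsymbol\theta\in(\mathbb Z\cup\{\infty\})^{k-2}$, build an order $\sigma_{\boldsymbol\theta}$ from the top down. For $l=k-2,\dots,1$, list the instances not yet listed that have $\mu_l\ge\theta_l$, in the order $\pi^{l+1}$. Then list the rest in the order $\pi^1$. For $k=2$ this is just $\pi^1$.

**Lemma 10.** *If $\boldsymbol\pi$ supports $S$, then some $\sigma_{\boldsymbol\theta}$ ranks $S$ without error. Moreover, $\boldsymbol\theta$ can be chosen so that each finite $\theta_l$ satisfies*
$$\mu_l(z)\le\theta_l\le\mu_l(x)\le\mu_l(z)+c$$
*for two distinct instances $x,z$ of $S$.*

*Proof.* Let $R$ be the part of $S$ not yet listed. An order *handles cut $i$* if, within $R$, it places ratings above $i$ over the others. We maintain the following before step $l$: the listed part is correctly ranked, both internally and against $R$, and $\pi^{l+1}$ handles all cuts $i\ge l+1$. This holds initially, because support implies that $\pi^i$ handles cut $i$ for every $i$.

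If $\pi^l$ handles all cuts $i\ge l$, put $\theta_l=\infty$. Otherwise let $i>l$ be the least such cut that it fails. There are $x,z\in R$ with $x\le_l z$, where $x$ is rated above $i$ and $z$ is not. Let $\theta_l$ be the least value of $\mu_l$ among instances of $R$ rated above $i$. Since $\pi^{l+1}$ handles cut $i$, Lemma 9(a) and (c) give the displayed inequalities.

The newly listed instances form an upper segment of $R$ under $\pi^{l+1}$. By Lemma 9(b), all are rated at least $l+1$. They are therefore correctly ranked, both internally and against what remains. The remaining ratings are at most $i$, so $\pi^l$ now handles all cuts from $l$ on. After the last step, $\pi^1$ handles every cut. ∎

*Proof of stable rankability in Theorem 2.* Let $\boldsymbol\pi$ be the good tuple of Proposition 2, and put $\nu=1/(4kn^2)$. Call an integer $\theta$ *$l$-heavy* if $|\mu_l(x)-\theta|\le2c$ with probability at least $\nu$ under $\mathcal D$. There are at most $(4c+1)/\nu$ such integers. Call $\boldsymbol\theta$ *heavy* if each finite $\theta_l$ is $l$-heavy.

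Fix $l$ and two positions in a sample, holding instances $x,z$. The probability that the interval of radius $c$ around $\mu_l(x)$ has mass below $\nu$, and yet contains $\mu_l(z)$, is at most $\nu$. By a union bound and Lemma 10, with probability at least $1/2-kn^2\nu=1/4$, a sample of size $n$ is ranked without error by $\sigma_{\boldsymbol\theta}$ for some heavy $\boldsymbol\theta$.

We may assume $\beta<1$. If all these orders had error above $\beta$, that probability would be at most
$$\big(1+4kn^2(4c+1)\big)^k(1-\beta)^{\lfloor n/2\rfloor}.$$
This is below $1/4$ for a suitable $n=n(k,p,\beta)$. So some fixed heavy $\boldsymbol\theta$ has $L(\sigma_{\boldsymbol\theta})\le\beta$.

The algorithm first obtains a tuple by Proposition 2. For each $l$, it sets $\theta_l=\infty$ with probability $1/2$. Otherwise it sets $\theta_l$ to the value of $\mu_l$ at a fresh instance, plus a uniform integer in $[-2c,2c]$. It outputs the desired order with probability at least $\eta_0\big(\nu/(8c+2)\big)^k$. ∎

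### 5.7 From Stability to Privacy

This step is the reduction of [7]. Run the stable algorithm on $O(\ln(1/(\eta\beta\delta))/(\eta\varepsilon))$ disjoint samples. With probability at least $1-\beta$, its accurate output $f$ has frequency at least $\eta/2$.

Apply the stable histogram [8, 14] to these outputs. It is $(\varepsilon,\delta)$-private, and with probability at least $1-\beta$ it returns a list containing every output of frequency at least $\eta/8$, with all listed frequencies estimated within $\eta/8$. Keeping the entries with estimate at least $\eta/4$ leaves at most $8/\eta$ rankings, including $f$.

Select one by the exponential mechanism [15], scoring each ranking by its total loss on disjoint pairs from a fresh sample. This score has sensitivity 1. By Hoeffding's inequality, $O(\ln(2/(\eta\beta))/(\varepsilon\beta^2))$ pairs suffice for expected error $O(\beta)$.

The two stages use disjoint data, so the algorithm is $(\varepsilon,\delta)$-private. Rescaling $\beta$ proves Theorem 2. Taking $\varepsilon=1$ and $\delta=M^{-3}$ shows that 2 implies 1 in Theorem 1, and completes its proof. ∎

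## 6 Conclusion

For a fixed number of ratings, we have characterized the realizable ranking problems that can be learned privately: they are those that can be learned online and have finite tree dimension. Private ranking can thus be possible when private prediction of the ratings is not, and impossible when online ranking is easy.

The constant in Theorem 2 comes from Ramsey arguments and is very large, and our algorithms are not computationally efficient. The true dependence of the sample size on the two dimensions remains open. So does the characterization for learners that must output a member of a prescribed class of ranking functions.
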